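\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\numberwithin{equation}{section}

\begin{document}
\title[Hidden networks in GP dynamical models]{One short time series identifies the hidden network of a Gaussian process dynamical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genes regulate each other through proteins and other molecules that an expression experiment does not record. Classical theory recovers such hidden variables at best up to a change of coordinates, which destroys the network. We show that this ambiguity disappears in continuous-time Gaussian process dynamical models with covariances of Mat\'ern type. Almost surely, an arbitrarily short noise-free trajectory of the measured genes determines the network on all species that lie on paths between measured genes. This includes the number of hidden species, every directed link, and the time course of each hidden species up to its unit and origin. In a strongly connected network it is enough to measure one gene. No interventions, sparsity, or bound on the number of species are needed. The only structural conditions are that every measured gene has a regulator and that no two of the hidden species have proportional relevance parameters. The proof iterates quadratic covariations and reads the hidden species off the branch points of a generating function. As a consequence, the posterior on the hidden network is consistent as sampling becomes dense and process noise vanishes.
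\end{abstract}

\maketitle

\section{Introduction}

A luminescent reporter shows the activity of one gene of a circadian clock, and a transcriptome shows the messenger RNA of all of them. Neither shows the proteins and complexes through which the genes act. A gene regulatory network therefore has to be inferred from some of its nodes, usually from very few experiments.

Aalto, Viitasaari, Ilmonen, Mombaerts and Gon\c{c}alves \cite{BINGO} based their inference method BINGO on the continuous-time Gaussian process dynamical model (GPDM)
\begin{equation}\label{eq:sde}
dx=f(x)\,dt+dw .
\end{equation}
The components $f_k$ are independent Gaussian processes. The covariance of $f_k(x)$ and $f_k(z)$ is a function of $\sum_j\beta_{kj}(x_j-z_j)^2$, and $\beta_{kj}>0$ means that $j$ regulates $k$. They treat every coordinate as measured, although their circadian benchmark is simulated with proteins that are absent from the inferred network. We suppose instead that the data are
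\begin{equation}\label{eq:meas}
y_j=x_M(t_j)+\varepsilon_j ,
\end{equation}
where $x_M$ consists of the coordinates in a set $M$ of measured genes. The other species are hidden, and their number is unknown.

For deterministic model classes this problem has no solution. Any diffeomorphism of the state space that fixes $x_M$ preserves the data, and it typically rewires the network. Moreover, a short monotone record of one gene is always explained by a one-dimensional equation with no hidden species at all.

In this article we prove that the GPDM removes both ambiguities when its covariances have finite, non-integer smoothness, as the Mat\'ern $3/2$ and $5/2$ covariances do. Call the \emph{core} the set of measured genes together with all species that are both downstream and upstream of a measured gene. Under a mild explicit condition, $x_M$ on any interval $[0,T]$ almost surely determines the network on the core and the trajectory of each species in it, up to names, units and origins (Theorem~\ref{thm:main}). Hidden confounders outside the core are allowed. If the network is strongly connected, a single measured gene makes the core the whole network.

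The starting point is that the velocity of a species is rougher when its regulators move faster. The local roughness of a measured velocity is thus a function of hidden velocities. This function is itself rough in time, so the measurement can be repeated indefinitely. Each quantity obtained in this way mixes many hidden species, and the main task is to separate them. We combine the quantities into a power series that describes how the roughness would change if one known species moved at another speed. The series has one identifiable term for each hidden target of that species. These targets then become known in turn.

For linear systems, Gon\c{c}alves and Warnick \cite{GW} showed that input--output data alone do not determine even the network among the measured states. Intrinsic noise can determine that network under further assumptions \cite{HYG}. Nonlinear realisation theory \cite{HK,Sussmann} and delay embedding \cite{Takens} recover the hidden state up to a diffeomorphism, and the number of hidden units can be detected from many trajectories \cite{Haehne}. Work on a single trajectory includes network recovery under eigenvalue and incoherence conditions \cite{CSW,DL} and identification of analytic systems \cite{Boulle,Shumaylov}, with the full state observed. We know of no earlier result that recovers the wiring among an unknown number of hidden states of a nonparametric system from one scalar trajectory.

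Several tools are borrowed. Higher-order quadratic variations \cite{IL} have been used to estimate the anisotropy \cite{Anderes}, a deformation \cite{AC}, and the smoothness along a fixed curve \cite{Loh} of a Gaussian field. Here the curve is generated by the field. Iterated quadratic variation is familiar as volatility of volatility \cite{Vetter}, and local covariances are used for nonlinear source separation in \cite{SC}. Our algebra of observable functions is modelled on that of nonlinear control \cite{HK}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:cov} computes the covariations of its trajectory. Section~\ref{sec:id} proves identifiability and posterior consistency. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses what remains open.

\section{Gaussian process dynamical models with hidden species}\label{sec:model}

Fix $T>0$ and a nonempty finite set $M$ of measured genes. A model has a finite number $n$ of species, among them those of $M$. Until Section~\ref{sec:noise} there is no noise, and the trajectory solves
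\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad f_k=\mu_k+g_k .
\end{equation}
We write $v=\dot x$. The $g_k$ are independent centred Gaussian fields with
\begin{equation}\label{eq:kernel}
\Ex\, g_k(x)g_k(z)=\int_{[0,\infty)} e^{-u|x-z|_k^2}\,\pi_k(du),\qquad |x|_k^2=\sum_j\beta_{kj}x_j^2 ,
\end{equation}
where $\beta_{kj}\ge0$ and $\pi_k$ is a finite measure. There is a link $j\to k$ if $\beta_{kj}>0$. We then call $j$ a regulator of $k$, and $k$ a target of $j$. The mean $\mu_k$ is a function of $x_k$ and the regulators of $k$.

\begin{assu}\label{ass:cov}
The initial state has a density and is independent of $g$. The mean $\mu$ is $C^\infty$ and grows at most linearly. There are a non-integer $\nu>1$ and constants $\gamma_k>0$ such that, for large $u$, the measure $\pi_k$ has density $(\gamma_k+o(1))u^{-\nu-1}$.
\end{assu}

\begin{exm}
The measure $\pi_k(du)=\gamma_ku^{-\nu-1}e^{-1/(4u)}du$ gives the Mat\'ern covariance of smoothness $\nu$. A point mass gives the squared exponential covariance of \cite{BINGO}. The latter does not satisfy Assumption~\ref{ass:cov}, but it does after an arbitrarily small multiple of the former is added. The mean $\mu_k=b_k-a_kx_k$ used in \cite{BINGO} is allowed.
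\end{exm}

A species is an \emph{ancestor} if it lies in $M$ or has a directed path to $M$. The core $\cC$ consists of $M$ and the ancestors that can be reached from $M$.

\begin{assu}\label{ass:net}
Every measured gene has a regulator, possibly itself. No two hidden species of $\cC$ have proportional rows in the matrix $\beta$.
\end{assu}

Both assumptions are in force for every model, except in Example~\ref{ex:twins}. Nothing about the model is known to the observer apart from $M$. Put
\[
\theta_{kj}=\gamma_k^{1/\nu}\beta_{kj},\qquad V_k(v)=\sum_j\theta_{kj}v_j^2 .
\]
Renaming the hidden species or changing their units has no effect on the data, which leads to the following definition. An \emph{isomorphism} between the cores of two models is a bijection $\sigma:\cC\to\cC'$ together with numbers $c_k\neq0$, such that $\sigma i=i$ and $c_i=1$ for $i\in M$, and
\begin{equation}\label{eq:iso}
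\theta_{kj}=c_j^2\,|c_k|^{-2/\nu}\,\theta'_{\sigma k,\sigma j},\qquad j,k\in\cC .
\end{equation}
In particular, $\sigma$ is an isomorphism of directed graphs. We identify it with the linear map $L:\R^{\cC}\to\R^{\cC'}$ given by $(Lv)_{\sigma k}=c_kv_k$. Isomorphisms can be composed and inverted. There are finitely many between two given cores, because \eqref{eq:iso}, followed along paths from $M$, determines each $|c_k|$ from $\sigma$.

We need two preliminary lemmas. Realise $g=\sum_{a\ge0}g^{(a)}$ as a sum of independent fields by restricting the integral \eqref{eq:kernel} to $[0,1]$ for $a=0$ and to $(4^{a-1},4^a]$ for $a\ge1$.

\begin{lma}\label{lma:bands}
Almost surely, for every ball $B$, every $j\ge0$ and every $\epsilon>0$,
\[
\sup_B|D^jg^{(a)}|=O\big(2^{a(j-\nu+\epsilon)}\big).
\]
Moreover, $\sum_a|g^{(a)}(x)|=O(1+|x|)$.
\end{lma}

\begin{proof}
The field $2^{a\nu}g^{(a)}(2^{-a}\,\cdot)$ is stationary, and the variance of each of its derivatives is bounded uniformly in $a$. By Gaussianity and the Sobolev embedding, every moment of its $C^j$ norm on a unit cube is bounded uniformly in $a$. The ball $2^aB$ is covered by $O(2^{an})$ such cubes, so Markov's inequality and the Borel--Cantelli lemma give the first claim. The same covering bounds the $L^p$ norm of the supremum of $|g^{(a)}|$ over a unit cube by $C_p2^{-a\nu+an/p}$. This is summable for large $p$, and the Borel--Cantelli lemma over the cubes of $\R^n$ gives the second claim.
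\end{proof}

It follows that the series for $g$ converges locally in the H\"older space $C^{\nu-\epsilon}$ for every small $\epsilon>0$. Hence \eqref{eq:ode} defines, path by path, a global flow of $C^1$ diffeomorphisms, and $v\in C^{\nu-\epsilon}([0,T])$. Set
\[
\alpha=\tfrac12\min\{\nu-1,1\},
\]
so that $f$ and $v$ are of class $C^{1+\alpha}$. A \emph{double zero} of a function of time is a common zero of the function and its derivative.

\begin{lma}\label{lma:position}
Let $Z\subset\R^n$ be a Lebesgue null set and $\ell$ a nonzero linear form. Almost surely, $v(t)\notin Z$ for almost every $t$, and $\ell(v)$ has no double zero in $[0,T]$.
\end{lma}

\begin{proof}
For fixed $x$, the vector $f(x)$ is Gaussian with a nondegenerate covariance that does not depend on $x$. By Fubini's theorem, almost surely $f^{-1}(Z)$ is null and $|\ell(f)|^{-1/(1+\alpha)}$ is locally integrable. Fix such an $f$ and change variables by the flow. For almost every initial state, $v(t)\notin Z$ for almost every $t$, and
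\[
\int_0^T|\ell(v(t))|^{-1/(1+\alpha)}dt<\infty .
\]
A double zero at $t_0$ would give $|\ell(v(t))|\le C|t-t_0|^{1+\alpha}$, and the integral would diverge.
\end{proof}

\section{Covariations of the trajectory}\label{sec:cov}

Let $\Delta_h\phi(t)=\phi(t+h)-\phi(t)$. Put $\eta=\alpha/(2\nu)$, and let $K>\nu/\eta$ be an integer. The function
\[
\Phi(s)=\sum_{a,b=0}^K(-1)^{a+b}\binom Ka\binom Kb e^{-s(a-b)^2}
\]
is the variance of a $K$th difference, with step $\sqrt s$, of a process with squared exponential covariance. It is positive for $s>0$ and is $O(\min\{1,s^K\})$. Therefore $C_K=\int_0^\infty\Phi(s)s^{-\nu-1}ds$ is positive and finite.

Let $\cU$ be the set of vectors in $\R^n$ with no zero coordinate. Each $V_k$ is either positive or identically zero on $\cU$, so $V_k^\nu$ is real analytic there. For smooth functions on $\cU$, define
\begin{equation}\label{eq:Gamma}
\Gamma(F,G)=\sum_kV_k^\nu\,\partial_kF\,\partial_kG .
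\end{equation}

\begin{thm}\label{thm:cov}
Almost surely the following holds. For every compact interval $J\subset(0,T)$ with rational endpoints and $v(J)\subset\cU$, and for all smooth $F,G$ on $\cU$,
\begin{equation}\label{eq:cov}
\frac1{C_Kh^{2\nu}}\int_J\Delta_h^K(F\circ v)\,\Delta_h^K(G\circ v)\,dt\longrightarrow\int_J\Gamma(F,G)(v)\,dt
\end{equation}
as $h\to0$ through powers of two.
\end{thm}

\begin{proof}
Since $x$ depends on $g$, the process $g(x(t))$ is not Gaussian. We first replace $x$ by a curve that is independent of the fine scales of $g$. Constants below may be random, but they do not depend on $h$ or $t$.

\emph{Step 1: decoupling.} Let $\lambda$ be the largest power of two not exceeding $h^{-1+\eta}$. Put $g^+=\sum_{2^a>\lambda}g^{(a)}$ and $f^-=f-g^+$. Let $z$ solve $\dot z=f^-(z)$ with $z(0)=x(0)$, and let $e=x-z$. Lemma~\ref{lma:bands} and Gronwall's inequality give $|e|+|\dot e|=O(\lambda^{-\nu+\epsilon})$ on $[0,T]$. We have
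\[
v=\dot z+g^+(z)+Ae,\qquad A=\int_0^1Df(z+se)\,ds .
\]
The matrix $A$ is bounded and $\alpha$-H\"older in $t$, uniformly in $h$. Since $\eta\nu=\alpha/2$, for small $\epsilon$ we get
\[
\Delta_h(Ae)=O(h^\alpha\lambda^{-\nu+\epsilon})=o(h^\nu).
\]
On bounded sets, $Df^-=O(1)$ and $D^jf^-=O(\lambda^j)$. Repeated differentiation of the equation for $z$ gives $\ddot z=O(1)$ and $z^{(j+1)}=O(\lambda^j)$. Hence $\Delta_h^K\dot z=O(h^{\eta K})=o(h^\nu)$, and
\begin{equation}\label{eq:decouple}
h^{-\nu}\Delta_h^Kv=X+o(1),\qquad X=h^{-\nu}\Delta_h^K(g^+\circ z).
\end{equation}

\emph{Step 2: the Gaussian part.} Condition on $x(0)$ and $f^-$. The $X_k$ are then independent centred Gaussian processes. Fix $J$ and work on the event $v(J)\subset\cU$. For small $h$, every coordinate of $\dot z$ is bounded away from zero near $J$. If $k$ has no regulator, then $X_k=0$ and $V_k=0$. Otherwise put $\rho=|\dot z(t)|_k$. For $0\le a,b\le K$,
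\[
|z(t+ah)-z(t+bh)|_k^2=(a-b)^2h^2\rho^2(1+O(h)).
\]
Dropping the factor $1+O(h)$ changes each exponential in \eqref{eq:kernel} by $O(h)$, uniformly in $u$. The conditional variance of $X_k(t)$ is therefore
\[
h^{-2\nu}\int_{\lambda^2}^\infty\Phi(uh^2\rho^2)\,\pi_k(du)+O\big(h(h\lambda)^{-2\nu}\big).
\]
The error is $O(h^{1-\alpha})$. Since $\lambda\to\infty$ and $h\lambda\to0$, the main term tends to $C_KV_k(v(t))^\nu$, uniformly on $J$.

If $t,t'\in J$ and $|t-t'|\ge\lambda^{-1/2}$, then monotonicity of the coordinates of $z$ shows that the conditional covariance of $X_k(t)$ and $X_k(t')$ is $O(h^{-2\nu}e^{-c\lambda})$ for some $c>0$. By the Gaussian fourth moment formula, $\int_JX_kX_l\,dt$ has conditional variance $O(\lambda^{-1/2})$. This is eventually at most $h^{1/4}$, because $\eta<1/4$. By Chebyshev's inequality, the probability that the conditional variance is at most $h^{1/4}$ while the integral differs from its conditional mean by more than $h^{1/16}$ is at most $h^{1/8}$. These probabilities are summable. So almost surely, for all the intervals $J$ in the statement,
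\begin{equation}\label{eq:base}
\int_JX_kX_l\,dt\longrightarrow\delta_{kl}\,C_K\int_JV_k(v)^\nu dt .
\end{equation}
The integrals $\int_J|X_kX_l|\,dt$ are bounded by the Cauchy--Schwarz inequality. Approximation by step functions then extends \eqref{eq:base} to integrals with any continuous weight.

\emph{Step 3: the chain rule.} Fix $t\in J$ and write $v=P+R$, where $P$ is the Taylor polynomial of $v$ at $t$ of degree $\lfloor\nu\rfloor$. On $[t,t+Kh]$ we have $R=O(h^{\nu-\epsilon})$ and
\[
F\circ v=F\circ P+\nabla F(v(t))\cdot R+O(h^{1+\nu-\epsilon}).
\]
Also $\Delta_h^K(F\circ P)=O(h^K)$ and $\Delta_h^KR=\Delta_h^Kv$. By \eqref{eq:decouple},
\[
h^{-\nu}\Delta_h^K(F\circ v)=\nabla F(v)\cdot X+o(1)
\]
uniformly on $J$. The weighted form of \eqref{eq:base} now gives \eqref{eq:cov}.
\end{proof}

\section{Network identification}\label{sec:id}

A \emph{word} is a formal expression built from the symbols $v_i$, $i\in M$, by repeated use of $\Gamma$, for example $\Gamma(v_1,\Gamma(v_1,v_1))$. In each model a word defines an analytic function on $\cU$. By induction, this function depends only on the coordinates of ancestors. Theorem~\ref{thm:cov} shows that the values of all words along the trajectory can be computed from $x_M$. We now show that their values at a single point determine the core.

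Call $p\in\cU$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] For every hidden $k\in\cC$, some word $F$ has $\partial_kF(p)\neq0$.
\item[(R2)] If $k,l\in\cC$ are distinct hidden targets of the same species $j$, then $V_k(p)/\theta_{kj}\ne V_l(p)/\theta_{lj}$.
\end{itemize}

\begin{lma}\label{lma:regular}
The regular points form an open set of full measure.
\end{lma}

\begin{proof}
Both conditions are open. By Assumption~\ref{ass:net}, (R2) fails only on the zero sets of finitely many nonzero polynomials. For (R1), fix an orthant. By analyticity, it suffices to find for every ancestor $k$ a word with $\partial_kF\not\equiv0$ on this orthant. We use induction on the length of a path from $k$ to $M$. For $k\in M$, take $v_k$. Suppose that $k\to l$ and that a word $F$ has $\partial_lF\not\equiv0$. Either $\partial_kF\not\equiv0$, or else
\[
\partial_k\Gamma(F,F)=2\nu v_k\sum_{i:\,k\to i}\theta_{ik}V_i^{\nu-1}(\partial_iF)^2\not\equiv0 .\qedhere
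\]
\end{proof}

\begin{thm}\label{thm:rigid}
Consider two models with the same $M$ and $\nu$, and regular points $p$ and $p'$ at which every word takes the same value. Then there is an isomorphism $L$ of the cores such that $v'_{\cC'}=Lv_{\cC}$ for all $(v,v')$ near $(p,p')$ at which every word takes the same value.
\end{thm}

\begin{proof}
Let $\cB$ be the set of pairs of analytic germs, at $p$ and at $p'$, of the form
\[
\big(H(F_1,\dots,F_d),\,H(F_1',\dots,F_d')\big).
\]
Here $F_a$ and $F_a'$ are the same word evaluated in the two models, and $H$ is analytic near their common value. The two members of a pair agree at the base points. The set $\cB$ is closed under applying analytic functions, and, by the chain rule, under $(\Gamma,\Gamma')$. It suffices to find an isomorphism such that $(v_k,v'_{\sigma k}/c_k)\in\cB$ for all $k\in\cC$.

For $j\in\cC$, $j'\in\cC'$ and $c\neq0$, call the triple $(j,j',c)$ \emph{resolved} if
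\begin{equation}\label{eq:resolved}
(\partial_j,\,c\,\partial_{j'})\ \text{maps $\cB$ into $\cB$},\qquad\text{and}\qquad\big(V_j,\,|c|^{-2/\nu}V'_{j'}\big)\in\cB .
\end{equation}

\emph{Step 1: measured genes.} For $i\in M$, both models satisfy
\[
\Gamma(v_i,v_i)=V_i^\nu>0,\qquad \partial_iF=\Gamma(v_i,F)/\Gamma(v_i,v_i).
\]
So $(i,i,1)$ is resolved. Subtracting the measured terms from \eqref{eq:Gamma}, we see that $\cB$ is closed under the pair formed by
\[
\Gamma_0(F,G)=\sum_{k\notin M}V_k^\nu\,\partial_kF\,\partial_kG
\]
and its counterpart in the second model.

\emph{Step 2: the generating function.} Let $(j,j',c)$ be resolved. Define
\[
\Gamma_m(F,G)=\sum_{k\notin M}\partial_j^m(V_k^\nu)\,\partial_kF\,\partial_kG ,
\]
and define $\Gamma_m'$ in the same way with $c\,\partial_{j'}$ in place of $\partial_j$. The product rule gives
\[
\Gamma_{m+1}(F,G)=\partial_j\Gamma_m(F,G)-\Gamma_m(\partial_jF,G)-\Gamma_m(F,\partial_jG).
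\]
Hence $\cB$ is closed under every $(\Gamma_m,\Gamma_m')$.

Let $N$ be the set of hidden targets of $j$ in $\cC$, and let $N'$ be the corresponding set for $j'$. A target of $j$ outside $\cC$ is not an ancestor, so no word depends on its coordinate. For $(F,F')\in\cB$ and small $s$, Taylor's formula for $V_k^\nu$ in the $j$th coordinate therefore gives
\begin{equation}\label{eq:gen}
\sum_{m\ge0}\frac{s^m}{m!}\Gamma_m(F,F)=A+\sum_{k\in N}B_k\,(1+2a_ks+b_ks^2)^\nu .
\end{equation}
Here $A$ is an analytic function of $v$ that does not depend on $s$, and
\[
B_k=V_k^\nu(\partial_kF)^2,\qquad a_k=\theta_{kj}v_j/V_k,\qquad b_k=\theta_{kj}/V_k .
\]
The second model satisfies the same formula with a sum over $l\in N'$, where
\[
B_l'=(V_l')^\nu(\partial_lF')^2,\qquad a_l'=c\,\theta'_{lj'}v'_{j'}/V_l',\qquad b_l'=c^2\theta'_{lj'}/V_l' .
\]

\emph{Step 3: separating the targets.} By (R1), there is a linear combination of words $(F,F')$ with $\partial_kF(p)\neq0$ for all $k\in N$ and $\partial_lF'(p')\ne0$ for all $l\in N'$. Indeed, only finitely many proper subspaces have to be avoided. At $p$, the $B_k$ are then positive, and the $b_k$ are positive and distinct by (R2). Also $a_k^2\le b_k$. Equality forces $b_k=p_j^{-2}$, so it occurs for at most one $k$. The parameters in \eqref{eq:gen} are thus proper in the sense of Appendix~\ref{app}. The same is true at $p'$.

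The left side of \eqref{eq:gen} is the same series at $p$ and at $p'$. By Lemma~\ref{lma:quad}(a), there is a bijection $k\mapsto k'$ from $N$ to $N'$ under which all parameters agree at the base points. It is determined by $b_k(p)=b'_{k'}(p')$, so it does not depend on $F$. By Lemma~\ref{lma:quad}(b), near the base points the parameters of both models are given by one and the same analytic function of finitely many coefficients of the series. Consequently,
\[
(b_k,b'_{k'})\in\cB\qquad\text{and}\qquad(B_k,B'_{k'})\in\cB .
\]

Define $|c_k|$ by $|c_k|^{2/\nu}=c^2\theta'_{k'j'}/\theta_{kj}$. Taking reciprocals in the first pair gives $(V_k,|c_k|^{-2/\nu}V'_{k'})\in\cB$. Dividing the second pair by the $\nu$th power of this one gives
\[
\big((\partial_kF)^2,\ c_k^2(\partial_{k'}F')^2\big)\in\cB .
\]
Choose the sign of $c_k$ so that $\partial_kF(p)=c_k\partial_{k'}F'(p')$. A branch of the square root then gives $(\partial_kF,c_k\partial_{k'}F')\in\cB$. For any $(G,G')\in\cB$ and small $\epsilon>0$, the same argument applies to $(F+\epsilon G,F'+\epsilon G')$, with the same bijection and the same sign. Subtracting the two results gives $(\partial_kG,c_k\partial_{k'}G')\in\cB$. So $(k,k',c_k)$ is resolved for every $k\in N$.

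\emph{Step 4: the isomorphism.} Consider all triples obtained from Step~1 by repeating Steps~2 and~3. In either model, each hidden core species is reached from a measured gene by a path through hidden core species. So every species of either core occurs in one of these triples.

Take two of them, $(j,j',c_j)$ and $(k,k',c_k)$. Apply $(\partial_j,c_j\partial_{j'})$ twice to $(V_k,|c_k|^{-2/\nu}V'_{k'})$ and compare values at the base points. This gives
\begin{equation}\label{eq:weights}
\theta_{kj}=c_j^2\,|c_k|^{-2/\nu}\,\theta'_{k'j'} .
\end{equation}
Applying it only once, and using \eqref{eq:weights}, gives $\theta_{kj}\,(v_j,v'_{j'}/c_j)\in\cB$. Every hidden $j\in\cC$ has a target $k\in\cC$, namely the next species on its path to $M$. Hence $(v_j,v'_{j'}/c_j)\in\cB$. For measured $j$ this holds by definition.

Finally, apply $(\partial_k,c_k\partial_{k'})$ to this last pair. We obtain $\delta_{jk}=(c_k/c_j)\,\delta_{j'k'}$. Thus $j=k$ if and only if $j'=k'$, and in that case $c_j=c_k$. The triples therefore define a bijection between the cores, and it is an isomorphism by \eqref{eq:weights}.
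\end{proof}

Call a path $x$, with velocity $v\in C^1([0,T])$, \emph{typical} for a model if
\begin{itemize}
\item[(T1)] \eqref{eq:cov} holds for all words $F,G$, all integers $K>\nu/\eta$, and all $J$ as in Theorem~\ref{thm:cov};
\item[(T2)] $v(t)$ is regular for almost every $t$;
\item[(T3)] $(I-L)v_{\cC}$ has no double zero, for every isomorphism $L\neq I$ of the core with itself.
\end{itemize}
The following is our main result.

\begin{thm}\label{thm:main}
Let $T>0$. Under Assumptions~\ref{ass:cov} and~\ref{ass:net}, the solution of \eqref{eq:ode} is almost surely typical. Suppose that $x$ and $x'$ are typical for two such models, of any sizes, and that
\[
x_M=x_M'\quad\text{on }[0,T].
\]
Then $\nu=\nu'$, and there are an isomorphism $(\sigma,c)$ of the cores and constants $d_k$ such that
\[
x'_{\sigma k}(t)=c_kx_k(t)+d_k\qquad\text{for all }k\in\cC,\ t\in[0,T].
\]
In particular, the two cores have the same number of hidden species and the same directed links.
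\end{thm}

\begin{proof}
The first claim follows from Theorem~\ref{thm:cov} and Lemmas~\ref{lma:position} and~\ref{lma:regular}.

Let $E$ be the set of times in $(0,T)$ at which both $v(t)$ and $v'(t)$ are regular. It is open and has full measure. Choose $K$ large enough for both models. For $i\in M$ and a nondegenerate rational interval $J\subset E$, (T1) shows that $\int_J(\Delta_h^Kv_i)^2dt$ is of exact order $h^{2\nu}$, and also of exact order $h^{2\nu'}$. So $\nu=\nu'$.

Next, every word satisfies $F(v(t))=F'(v'(t))$ on $E$. This is true of the words $v_i$. If it is true of $F$ and $G$, then by (T1) the continuous functions $\Gamma(F,G)(v)$ and $\Gamma'(F',G')(v')$ have the same integral over every rational interval in $E$, so they agree on $E$.

By Theorem~\ref{thm:rigid}, each point of $E$ is interior to one of the closed sets
\[
E_L=\{t\in[0,T]:v'_{\cC'}(t)=Lv_{\cC}(t)\},
\]
where $L$ runs over the finitely many isomorphisms. Since $E$ is dense, these sets cover $[0,T]$. Take an $L$ for which $E_L$ contains a nondegenerate interval, and extend that interval to a maximal one in $E_L$. Suppose that it has an endpoint $t_0\in(0,T)$. Then $t_0$ is an accumulation point of $E_L$, and also of $E_{\tilde L}$ for some $\tilde L\ne L$. Both $v'_{\cC'}-Lv_{\cC}$ and $v'_{\cC'}-\tilde Lv_{\cC}$ therefore have a double zero at $t_0$. So does $(I-L^{-1}\tilde L)v_{\cC}$, which contradicts (T3). Hence $E_L=[0,T]$, and integration in time completes the proof.
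\end{proof}

\subsection{Incorporation of sampling and noise}\label{sec:noise}

Now draw the model from any prior under which Assumptions~\ref{ass:cov} and~\ref{ass:net} hold almost surely. The number of species may be unbounded. Assumption~\ref{ass:net} holds, for example, for the prior $\beta_{kj}=S_{kj}H_{kj}$ of \cite{BINGO}, with indicators $S_{kj}$ and independent continuous weights $H_{kj}$, once the diagonal indicators are set to one. Let $\mathcal G$ be the directed graph on the core, up to renaming of its hidden species.

The data $Y=(y_0,\dots,y_m)$ come from \eqref{eq:sde} and \eqref{eq:meas} with $t_j=jT/m$. The Brownian motion has covariance $Q_m$, and the errors are $\mathcal N(0,R_m)$. These noises are independent of each other and of everything else.

\begin{cor}\label{cor:post}
Suppose that $Q_m\to0$ and $R_m/m\to0$ as $m\to\infty$, with $T$ fixed. Then the posterior probability of the true value of $\mathcal G$ tends to one in probability, under the joint law of the model and the data.
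\end{cor}

\begin{proof}
Let $x$ be the noise-free trajectory with the same $f$ and the same initial state. Typicality is a Borel condition on $(\nu,\theta,x)$. Draw two copies of this triple that are conditionally independent given $x_M$. Almost surely both are typical, so by Theorem~\ref{thm:main} they have the same $\mathcal G$. Thus $\mathcal G$ is almost surely a Borel function of $x_M\in L^2([0,T];\R^M)$.

By Gronwall's inequality, the solution of \eqref{eq:sde} tends to $x$ uniformly, in probability. Average the data over blocks of $l_m$ consecutive samples, where $l_m/m\to0$ and $R_m/l_m\to0$. The resulting step function $\hat x_m$ tends to $x_M$ in $L^2$, in probability.

Let $\chi$ be the indicator that $\mathcal G$ takes a given value. For every bounded continuous functional $\phi$,
\[
\Ex\big(\chi-\Ex(\chi\mid Y)\big)^2\le\Ex\big(\chi-\phi(\hat x_m)\big)^2\longrightarrow\Ex\big(\chi-\phi(x_M)\big)^2 .
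\]
The limit can be made arbitrarily small by the choice of $\phi$, so the left side tends to zero. The left side also equals $\Ex[\chi(1-\Ex(\chi\mid Y))]$, which is at most $\Ex\chi$. Sum over the countably many values of $\mathcal G$. By dominated convergence, the expected posterior probability of the wrong graphs tends to zero.
\end{proof}

\begin{rmk}
The measurement noise need not vanish, but the process noise cannot be kept fixed and nondegenerate. In that case, by Girsanov's theorem, the law of $x_M$ on $[0,T]$ given $x_M(0)$ is equivalent to that of a Brownian motion, whatever the network.
\end{rmk}

\section{Examples}\label{sec:ex}

In all three examples $M=\{1\}$.

\begin{exm}[A loop]
For the loop $1\to2\to3\to1$, we have $\Gamma(v_1,v_1)=\theta_{13}^\nu|v_3|^{2\nu}$. So one covariation gives the speed of species $3$, up to its unit. A second one gives $\Gamma(|v_3|,|v_3|)=\theta_{32}^\nu|v_2|^{2\nu}$. A third returns a multiple of $|v_1|^{2\nu}$, and the loop closes.
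\end{exm}

\begin{exm}[Two branches]
Let species $2$ and $3$ regulate gene $1$, and let each of them be regulated by gene $1$ and by itself. The first covariation now gives only the mixture $F=\theta_{12}v_2^2+\theta_{13}v_3^2$. For $j=1$, the series \eqref{eq:gen} is
\[
4\sum_{k=2,3}\theta_{1k}^2v_k^2\,\big(\theta_{k1}(v_1+s)^2+\theta_{kk}v_k^2\big)^\nu .
\]
Its branch points are $s=-v_1\pm\mathrm i\,(\theta_{kk}/\theta_{k1})^{1/2}v_k$. There is one conjugate pair for each hidden species, and its imaginary part is proportional to the speed of that species.
\end{exm}

\begin{exm}[Proportional rows]\label{ex:twins}
Let $\beta_{12}=\beta_{13}=\beta_{21}=\beta_{31}=1$, with no other links. Let $\mu=0$ and $\pi_2=\pi_3$, and let $x(0)$ be standard normal. Rotating $(x_2,x_3)$ by a fixed angle preserves the law of the trajectory and leaves $x_1$ unchanged. The two hidden time courses cannot be separated, so the second part of Assumption~\ref{ass:net} cannot be omitted from Theorem~\ref{thm:main}.
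\end{exm}

\section{Discussion}\label{sec:disc}

In a GPDM of finite smoothness, hidden species are identifiable objects. Independence of the components of $f$, together with the coordinatewise form of the relevance parameters, singles out one system of coordinates on the core. A single short trajectory of the measured genes is enough to find it. In particular, one can tell a direct link between two measured genes from a link through hidden intermediates, and both from a common hidden cause.

The results have limits. They hold almost surely under the Gaussian prior, and they rely on the roughness of its sample paths. They do not cover the pure squared exponential covariance, or integer $\nu$, for which \eqref{eq:gen} has no branch points. Species that are not ancestors have no effect on the data and cannot be recovered. Ancestors outside the core do no harm, but we have not shown that their own wiring is identifiable. Finally, Corollary~\ref{cor:post} gives no rate. Each further covariation has to be computed from an estimate of the previous one, so we expect the required sampling density to grow quickly with the distance of a species from $M$. Determining this growth would tell an experimenter which additional species are most worth measuring.

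\appendix

\section{Sums of powers of quadratics}\label{app}

Let $\nu>1$ be a non-integer and $r\ge0$. For $\xi=(A,(B_k,a_k,b_k)_{k=1}^r)$, put
\[
q_k(s)=1+2a_ks+b_ks^2,\qquad\Psi_\xi(s)=A+\sum_{k=1}^rB_kq_k(s)^\nu .
\]
Call $\xi$ \emph{proper} if the $q_k$ are distinct, $B_k>0$, $b_k>0$, and $a_k^2\le b_k$ with equality for at most one $k$.

\begin{lma}\label{lma:quad}
\textup{(a)} If $\xi$ and $\xi'$ are proper and $\Psi_\xi=\Psi_{\xi'}$ near $s=0$, then $r=r'$ and $\xi=\xi'$ up to the order of the terms.

\textup{(b)} In a neighbourhood in $\R^{3r+1}$ of a proper point, $\xi$ is an analytic function of finitely many Taylor coefficients of $\Psi_\xi$ at $0$.
\end{lma}

\begin{proof}
We begin with an observation. Suppose that a finite sum $\sum_kP_kq_k^{\nu-1}$ is constant near $0$, where the $P_k$ are polynomials and the $q_k$ are distinct real quadratics with $q_k(0)=1$. A non-real root of $q_k$ is simple and determines $q_k$, so it is not a root of any other $q_l$. Analytic continuation once around this root multiplies the $k$th term by $e^{2\pi\mathrm i\nu}\neq1$ and leaves the other terms unchanged. Hence $P_k=0$ whenever $q_k$ has non-real roots.

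(a) Apply the observation to $\Psi_\xi-\Psi_{\xi'}$, after collecting terms with the same quadratic. The terms with $a_k^2<b_k$ are then the same on both sides. What remains on each side is either a constant or $A+B(1+as)^{2\nu}$ with $B>0$ and $a\neq0$. The latter function is not constant, and its first three Taylor coefficients determine $a$, $B$ and $A$.

(b) The derivative of $\Psi_\xi$ in a direction $\dot\xi$ is
\[
\dot A+\sum_kP_kq_k^{\nu-1},\qquad P_k=\dot B_kq_k+\nu B_k(2\dot a_ks+\dot b_ks^2).
\]
Suppose that it vanishes near $0$. By the observation, $P_k=0$ whenever $a_k^2<b_k$. At most one term remains, so $\dot A+P(s)(1+as)^{2\nu-2}=0$ for some polynomial $P$ and some $a\ne0$. Continuing this identity along the real axis and letting $s\to-1/a$ gives $\dot A=0$, and then $P=0$. Now $P_k(0)=0$ gives $\dot B_k=0$, and hence $\dot a_k=\dot b_k=0$.

The differentials of the Taylor coefficients thus have no common kernel. Finitely many of these coefficients define an analytic immersion at $\xi$, and an analytic immersion has a local analytic left inverse.
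\end{proof}

\end{document}
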